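# Do What You Can Compute: Implementing Revised Requirements with Two Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When decentralized supervisors cannot meet a requirement, one would like to shrink it to a maximal achievable sublanguage and implement that instead. We determine when programs can always do so, for two supervisors, prefix-closed regular requirements, and every finite set of total fusion rules with finite decision sets. There are four cases. For unconditional rules, computable knowledge-based supervisors suffice. For conditional rules, computable supervisors may need both a different rule and a policy that is not knowledge-based, and a priority rule with five decisions suffices. For larger priority rules, priority rules do not suffice, but another finite rule does. For all remaining architectures, finite rules do not suffice at all.

**Keywords:** Discrete-Event Systems · Supervisory Control · Epistemic Logic · Computability

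## 1 Introduction

Controllers of networked systems often have to act on local observations, without consulting one another. In a discrete-event system, each such controller, or supervisor, issues a local decision about an event, and a *fusion rule* turns these decisions into a command. The first rule studied was conjunction [3, 15]. It was followed by disjunction and mixtures of the two [20], by conditional decisions [21], and by decisions graded by ambiguity [6].

Ricker and Rudie [11, 12] explained control decisions in terms of what supervisors know. Ritsuka and Rudie [13] then matched each line of the solvability condition for conditional decisions with an action, and drew two lessons. The first is that knowledge-based supervisors are as capable as any others. The second, which they illustrate on a finite example, is that the epistemic description shows how to revise a requirement that cannot be met. This paper asks whether the lessons can be combined. Can one give up as little as possible, and then let the supervisors act on what they know?

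For a single supervisor, maximal solutions can be synthesized [2, 19]. For several, the closest work is that of Overkamp and van Schuppen [7]. They characterize maximal solutions as strong Nash equilibria, and give a procedure for finding a Nash equilibrium that need not halt. Takai and Kumar [16] synthesize achievable sublanguages in the inference-based architecture. The undecidability results of Tripakis [17] and Yin [18], like the related dichotomy of Cuvelier and Morvan [4] for automatic structures, concern whether a given problem has a solution. Our question is of a different kind: a maximal solution exists whenever the plant can be kept legal, and the issue is whether one can be executed.

We answer this question for two supervisors and every finite set of total fusion rules with finite decision sets (Theorem 3.1). The answer depends on distinguishing the rules that define which languages are achievable from the rules that the programs use. These can always be kept the same only in unconditional architectures. Beyond those, knowledge-based policies can fail to be computable, whichever rule and whichever epistemic formulae they use. Nevertheless, for every architecture of priority rules, an algorithm constructs programs that achieve a maximal solution under a richer finite rule. For no other architecture do such programs always exist.

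The conditional architecture lies exactly on a boundary of this classification. It is the most permissive architecture for which the programs can always keep to priority rules. They can even keep the five decisions of [13], provided that they may issue the conflicting pairs on which the rule of [13] is undefined.

Our results concern computability, and we claim no practical running times.

## 2 Preliminaries

### 2.1 Decentralized Supervisory Control with Partial Observations

An *instance* consists of finite automata $G$ (the plant) and $E$ (the requirement) over an event set $\Sigma$, together with observable and controllable event sets $\Sigma_{i,o},\Sigma_{i,c}$ for $i=1,2$. The generated languages $L(E)\subseteq L(G)$ are nonempty and prefix-closed. Let $P_i$ be the projection onto $\Sigma_{i,o}^*$, and let $\Sigma_c=\Sigma_{1,c}\cup\Sigma_{2,c}$.

**Definition 2.1.** A *fusion rule* is a total function $F:A\times B\to\{+,-\}$, where $A$ and $B$ are the finite nonempty decision sets of supervisors 1 and 2. The value $+$ means **enable** and $-$ means **disable**. An *architecture* is a finite nonempty set $\mathcal F$ of fusion rules.

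We view $F$ as a matrix. Merging equal rows or equal columns affects nothing below, so we assume this has been done when convenient. A rule *contains conjunction* if some $2\times2$ submatrix has exactly one $+$.

A *selection* $\rho$ assigns a rule to each jointly controlled event. An event with a single controller always has the rule in which that supervisor enables or disables, and the other has one dummy decision. A *supervisor* $f_i$ assigns a decision to each pair in $\Sigma_{i,o}^*\times\Sigma_c$. It is *computable* if this function is.

The closed loop $L(\rho,f_1,f_2)$ consists of those strings of $L(G)$ along which every controllable event is enabled when it occurs. We say that the supervisors *achieve* this language.

**Definition 2.2.** An $\mathcal F$-*revision* is a closed loop $R\subseteq L(E)$ obtained with a selection from $\mathcal F$ and arbitrary supervisors. It is *best* if it is maximal under inclusion. An instance is *feasible* if it has a revision.

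Every feasible instance has a best revision, by the following lemma. We give the set of all languages the product topology.

**Lemma 2.3.** *The revisions form a compact family. Every nonempty compact family of languages has a maximal member.*

*Proof.* The triples $(\rho,f_1,f_2)$ form a finite union of products of finite sets. Membership of a string in the closed loop depends on finitely many coordinates, and inclusion in $L(E)$ is a closed condition. This proves the first claim. The union of a nonempty chain lies in the closure of that chain, so the second follows from Zorn's lemma. ∎

### 2.2 The Graphs of a Language

The following description is a two-supervisor variant of the one in [14].

Let $R$ be a closed loop and let $\sigma\in\Sigma_c$. The $\sigma$-*graph* of $R$ is bipartite, with the observations of supervisor $i$ as the vertices on side $i$. Each $s\in R$ with $s\sigma\in L(G)$ contributes an edge between $P_1(s)$ and $P_2(s)$. The edge is *positive* if $s\sigma\in R$ and *negative* otherwise. We also regard positive edges as arcs from side 1 to side 2, and negative edges as arcs from side 2 to side 1.

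A *realization* under $F$ assigns decisions to the vertices so that $F$ returns the sign of every edge. By induction on string length, supervisors achieve $R$ exactly when their decisions realize all of its graphs.

Write $u\triangleright u'$ if some vertex has a positive edge to $u$ and a negative edge to $u'$. In that case $u$ and $u'$ receive different decisions in every realization.

### 2.3 Epistemic Logic

A revision need not be regular, so we take strings as possible worlds, as in [11]. As in [13], only worlds that survive control are considered possible.

The worlds are thus the strings $s\in R$. For each event $\sigma$, the propositions $\sigma_G,\sigma_E,\sigma_R$ hold at $s$ when $s\sigma$ belongs to $L(G),L(E),R$, respectively. Formulae are built with Boolean connectives and the operators $K_i$. The formula $K_i\phi$ holds at $s$ when $\phi$ holds at every $t\in R$ with $P_i(t)=P_i(s)$.

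**Definition 2.4.** Supervisors achieving $R$ are *knowledge-based* if each issues the same decisions at any two worlds that satisfy the same formulae.

This includes every policy given by a case distinction on epistemic formulae, of any nesting depth.

### 2.4 Priority Rules

**Definition 2.5.** A rule $F$ is a *priority rule* if the decisions can be given integer weights so that, for all $a\in A$ and $b\in B$, the two weights have a nonzero sum whose sign is $F(a,b)$.

The sign of a weight is a vote and its absolute value is a priority. The next lemma is the familiar description of Ferrers relations.

**Lemma 2.6.** *For a rule with distinct rows and distinct columns, the following are equivalent.*

1. *It is a priority rule.*
2. *There are no $a,a',b,b'$ with $F(a,b)=F(a',b')=+$ and $F(a,b')=F(a',b)=-$.*
3. *All decisions can be arranged in one list, with alternating owners, so that $F(a,b)=+$ exactly when $a$ precedes $b$.*

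*Proof.* Under (1), the pattern in (2) would make the sum of the four weights both positive and negative.

Under (2), the sets of positive entries of the rows are nested. Order the columns so that these sets are final segments, and insert each row just before its segment. Adjacent decisions with the same owner would be equal rows or equal columns, so (3) holds.

Under (3), give position $j$ the weight $-j$ if supervisor 1 owns it, and $j$ otherwise. ∎

We call the list a *ladder*, and describe it by its sequence of owners. An assignment realizes a graph under a ladder exactly when **positions increase along every arc**. Let $\ell(\mathcal F)$ be the greatest ladder length in $\mathcal F$, with $\ell(\mathcal F)=\infty$ if some rule in $\mathcal F$ is not a priority rule.

The ladders of length at most 4 are the *unconditional* rules: the constants $12$ and $21$, the single-controller rules $121$ and $212$, disjunction $1212$, and conjunction $2121$. Every longer ladder contains conjunction.

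For conditional decisions with default **enable**, consider these weights.

| on | off | weak on | weak off | abstain |
|:-:|:-:|:-:|:-:|:-:|
| $5$ | $-4$ | $3$ | $-2$ | $1$ |

For default **disable**, exchange "on" with "off" and negate the weights. We call the two resulting priority rules the *completed rules*. The rule of [13] agrees with them, except that it is undefined on the conflicting pairs {on, off} and {weak on, weak off}.

**Remark 2.7.** With default **enable**, replacing off by weak off and weak on by abstain changes no fused decision that [13] defines. The three remaining decisions never conflict, and they form the ladder $121212$. The other default gives $212121$. Hence the *conditional architecture* of [13, 21] is equivalent to the pair of ladders of length 6, also when supervisors must be computable. Every shorter ladder is a segment of one of these two.

## 3 Implementing Best Revisions

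Say that a class of supervisors *suffices* for $\mathcal F$ if every feasible instance has a best $\mathcal F$-revision achieved by supervisors in that class. Our main result is the following.

**Theorem 3.1.** *Let $\mathcal F$ be an architecture for two supervisors.*

1. *Computable supervisors using rules from $\mathcal F$ suffice iff $\ell(\mathcal F)\le4$. The same holds for computable knowledge-based supervisors using arbitrary fusion rules.*
2. *Computable supervisors using priority rules suffice iff $\ell(\mathcal F)\le6$. In that case the two completed rules are enough.*
3. *Computable supervisors using arbitrary fusion rules suffice iff $\ell(\mathcal F)<\infty$. In that case one rule, depending only on $\ell(\mathcal F)$, is enough, and an algorithm produces the two programs from any feasible instance.*

Section 3.1 chooses a best revision about which each supervisor can compute enough, and Section 3.2 turns that information into decisions. Sections 3.3 and 3.4 prove the converse directions. Section 3.5 shows that the restriction to two supervisors is needed.

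### 3.1 Choosing the Revision

Call $R$ *locally regular* if an algorithm, given $\sigma$ and a vertex of the $\sigma$-graph, returns finite automata for its positive neighbours and for its negative neighbours. One can then decide adjacency, the relation $\triangleright$, and whether a vertex has an edge of a given sign.

**Proposition 3.2.** *If $\ell(\mathcal F)<\infty$, every feasible instance has a locally regular best revision. The algorithm witnessing local regularity can be computed from the instance.*

We use Rabin's theorems [9, 10] in the following form. Satisfiability of a monadic second-order (MSO) formula by a labelling of a full tree of fixed finite degree, with finitely many labels, is decidable. If the formula is satisfiable, a satisfying labelling given by a finite automaton can be computed.

*Proof.* Let $Z_i(t)=\{s:|P_i(s)|<t\}$. We fix the revision on these prefix-closed regions, alternating between the supervisors.

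Suppose we have numbers $t_1,t_2$ and regular languages $J_1,J_2$ such that

$$\mathcal T=\{R \text{ a revision}: R\cap Z_1(t_1)=J_1,\ R\cap Z_2(t_2)=J_2\}$$

is nonempty. Put $Z=Z_1(t_1+1)$. We show how to compute a regular maximal member of $\mathcal T_Z=\{R\cap Z:R\in\mathcal T\}$. Maximal members exist by Lemma 2.3.

*Reducing supervisor 1 to finitely many candidates.* Identify decisions with their weights. Choose a selection $\rho$, a table $c_1$ of decisions for supervisor 1 on observations of length at most $t_1$, and a table $c_2$ for supervisor 2 on observations of length less than $t_2$. There are finitely many choices.

Each choice determines a supervisor $g$. For $|x|\le t_1$, let $g(x,\sigma)=c_1(x,\sigma)$. Otherwise let $g(x,\sigma)$ be the least decision $d$ such that

$$d+c_2(P_2(s),\sigma)>0\quad\text{for all } s \text{ with } P_1(s)=x \text{ and } s\sigma\in J_2. \tag{1}$$

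If there is none, take the greatest decision. For fixed $d$ and $\sigma$, the observations violating (1) form the projection of a regular language. Thus $g$ is finite-state and can be constructed.

Now let $R=L(\rho,f_1,f_2)\in\mathcal T$. Take $c_1,c_2$ to be the restrictions of $f_1,f_2$, and put $R'=L(\rho,g,f_2)$. Then:

- The decision $f_1(x,\sigma)$ satisfies (1), so $g\le f_1$ and $R'\subseteq R$.
- We have $J_2\subseteq R'$, by induction on string length, using (1).
- We have $R'\cap Z=R\cap Z$, since $g$ and $f_1$ agree on observations of length at most $t_1$.

Hence $R'\in\mathcal T$, and every member of $\mathcal T_Z$ arises from one of the finitely many pairs $(\rho,g)$.

*Optimizing supervisor 2.* A second supervisor $h$ is a labelling of the tree $\Sigma_{2,o}^*$. Fix two of our pairs $(\rho,g),(\rho',g')$ and a regular language $M$. Consider the statement that some $s\in M$ has prescribed membership or non-membership in each of $L(\rho,g,h)$ and $L(\rho',g',h')$.

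This statement is MSO-definable in $h,h'$. While reading $s$, keep the tree node $P_2(s)$, the states of automata for $G,M,g,g'$, and two membership flags. Each move stays at the node or passes to a child, and depends only on the finite state and the labels at that node. The statement is therefore a reachability property in the product of the tree with a finite set, which MSO can express.

Both "$L(\rho,g,h)\in\mathcal T$" and strict inclusion of two closed loops within $Z$ are Boolean combinations of such statements. So for each $(\rho,g)$ we can express that $h$ gives a member of $\mathcal T$ and that no $(\rho',g',h')$ gives a member that is strictly larger within $Z$. At least one of these finitely many formulae is satisfiable. Rabin's theorems yield a finite-state $h$, and $L(\rho,g,h)\cap Z$ is the desired language. (If $\Sigma_{2,o}=\emptyset$, a finite search does the same.)

*Passing to the limit.* Start with $t_1=t_2=0$ and $J_1=J_2=\emptyset$. Replace $J_1$ by the language just computed, increase $t_1$, and repeat with the supervisors exchanged. The families $\mathcal T$ are nonempty, compact and decreasing, and the regions exhaust $\Sigma^*$. Their intersection is thus a single revision $R$.

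If a revision contains $R$, then by induction and the maximality of each choice it belongs to every one of these families. Hence $R$ is best. Finally, the positive and negative neighbours of a vertex $x$ on side $i$ are obtained from $R\cap Z_i(|x|+2)$ and $L(G)$ by effective regular operations. ∎

### 3.2 Computing the Decisions

Throughout this subsection, $R$ is locally regular and $\sigma$ is fixed. Order the vertices of the $\sigma$-graph by length, then by side, then lexicographically. Each vertex has finitely many *earlier* vertices, and either supervisor can examine them all without communication.

**Lemma 3.3.** *If the graph is realizable under a ladder of length at most 4, it has a computable knowledge-based realization under that ladder.*

*Proof.* Constants are trivial. In $121$, $212$ and $2121$, a supervisor with two decisions has a lower one that always disables. Let it take the higher one exactly when its vertex has a positive edge, that is, when $\neg K_i\neg\sigma_R$ holds. This agrees with any given realization at the ends of positive edges and is nowhere higher, so it is a realization.

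Dually, in $1212$, take the lower decision exactly when $\neg K_i(\neg\sigma_G\lor\sigma_R)$ holds. Both tests are decidable by local regularity. ∎

Nested knowledge would require a supervisor to inspect the neighbourhoods of infinitely many vertices. The next two policies inspect only those of earlier vertices, and leave it to later vertices to repair the resulting mistakes.

**Lemma 3.4.** *If the graph is realizable under a ladder of length at most 6, it has a computable realization under one of the completed rules.*

*Proof.* Suppose the ladder is a segment of $121212$. The other case follows by exchanging signs.

Call a vertex *mixed* if it has edges of both signs, and *bound* if it is mixed and has a positive edge to a mixed vertex. We claim that

$$\text{no negative edge joins two bound vertices.} \tag{2}$$

Otherwise there is a walk with signs $-,+,-,+,-$. Read from its end on side 2, it is a directed walk with five arcs. It needs six increasing positions, the first owned by supervisor 2, which is impossible.

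At a vertex $v$, use the first applicable line.

1. If $v$ has no negative edge, issue **on**.
2. If $v$ has no positive edge, or $u\triangleright v$ for an earlier mixed $u$, issue **off**.
3. If there is no earlier mixed $u$ that is a positive neighbour of $v$ or satisfies $v\triangleright u$, issue **weak off**.
4. If an earlier positive neighbour of $v$ issues weak off, issue **weak on**.
5. Otherwise **abstain**.

This recursion is computable. Vertices reaching line 3 are mixed. Vertices reaching line 4 are bound, since the common neighbour witnessing $v\triangleright u$ is mixed. A mixed vertex $v$ issuing off is not bound: the common neighbour witnessing $u\triangleright v$ is bound, so (2) applies.

Consider a positive edge. If either end issues on, the event is enabled. Otherwise both ends are mixed, hence bound, and neither issues off. The later end passes line 3, and it issues weak on if the earlier end issues weak off. In every case the event is enabled.

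Consider a negative edge. Neither end issues on, and by (2) at least one issues off or weak off. The event is therefore disabled unless one end $v$ issues weak on and the other end $u'$ issues weak off. In that case $v$ has a positive neighbour $u$ issuing weak off, and $u\triangleright u'$. These vertices are distinct and mixed. If $u'$ is later, line 2 applies to it. If $u$ is later, line 3 does not apply to it. Either way we have a contradiction. ∎

For longer ladders we leave the priority rules. For $k\ge1$ let

$$C_k=\{(p,q)\in\mathbb N^2:p+q<k\}$$

be a set of *colours*. In the *vouching rule* $V_k$, a decision is a pair $(c,T)$ with $c\in C_k$ and $T\subseteq C_k$, and

$$V_k\big((c,T),(c',T')\big)=+\iff c\in T'\ \text{ or }\ c'\in T .$$

A supervisor thus announces its own colour and the colours for which it vouches.

**Lemma 3.5.** *If the graph is realizable under some ladder of length at most $2k$, it has a computable realization under $V_k$. The program does not depend on the ladder.*

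The colouring below is Schmerl's on-line partition of an order into antichains; see [5].

*Proof.* Ladder positions are strictly monotone along a chain $u_0\triangleright u_1\triangleright\cdots$, and the chain stays on one side. It therefore has fewer than $k$ steps.

Let $p(v)$ be the greatest number of steps in a chain that ends at $v$ and whose other vertices are earlier than $v$. Define $q(v)$ likewise for chains starting at $v$. Concatenating the two chains shows that $c(v)=(p(v),q(v))\in C_k$.

Suppose $u\triangleright v$. If $u$ is earlier, then $p(v)>p(u)$. If $v$ is earlier, then $q(u)>q(v)$. Hence $c(u)\ne c(v)$.

Let $T(v)$ be the set of colours of the earlier positive neighbours of $v$, and issue $(c(v),T(v))$. This is computable. On a positive edge, the later end vouches for the earlier. On a negative edge $uv$, if $c(u)\in T(v)$, then $v$ has a positive neighbour $u'$ with $c(u')=c(u)$, although $u'\triangleright u$. So $v$ does not vouch for $u$, and symmetrically $u$ does not vouch for $v$. ∎

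### 3.3 Placing Computations in the Plant

For the converse directions we need instances with only one best revision, whose graph we can prescribe. We let the two supervisors check a computation against each other, a technique familiar from distributed synthesis [8].

A relation $X$ on words over an alphabet $\Delta$ is *rational* if a finite multi-tape automaton accepts it. Equivalently, there is a regular language $[X]$ over disjoint copies $\Delta_1,\Delta_2,\dots$ of $\Delta$ whose tuples of projections form $X$.

Fix a computably enumerable set of nonempty finite sequences of natural numbers, called *reports*. Take a deterministic Turing machine that runs forever from a configuration $D_0$ and enumerates exactly the reports. It displays each one, in a special state, as a delimited list of unary numbers at the start of its tape.

A *record* is a word $D_0\#D_1\#\cdots\#D_m\#$ of configurations, the last of which displays some sequence. The record *claims* that sequence. Records form a regular language. A record is *valid* if each $D_{j+1}$ is the successor of $D_j$. The sequences claimed by valid records are exactly the reports.

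Let $\Delta$ consist of the record symbols and finitely many extra *tags*. Let $\mathrm{Err}$ relate two words if erasing their tags gives records $w,w'$ such that, for some $j$, configuration $j+1$ of $w$ and configuration $j$ of $w'$ both exist and the former is not the successor of the latter.

This relation is rational. An automaton skips one configuration on the first tape, then equally many on both, and checks the next two with its heads moving in step. Since valid records are prefixes of a single computation,

$$(w,w)\in\mathrm{Err}\iff w\text{ is invalid},\qquad \mathrm{Err}\text{ relates no two valid records.} \tag{3}$$

**Definition 3.6.** A *scheme* consists of binary rational relations $X^+,X^-,Y^+,Y^-$ such that the two words of any pair in $Y^\pm$ give the same record when tags are erased. Its graph has two kinds of edges, with the indicated signs: the *fixed* edges $X^\pm$, and the *triggered* edges, which are the pairs in $Y^\pm$ whose record is valid.

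**Lemma 3.7.** *Suppose some rule in $\mathcal F$ contains conjunction and some rule in $\mathcal F$ realizes the graph of a scheme. Then there is an instance with a greatest $\mathcal F$-revision $R_0$, such that $R_0$ is decidable and its $\sigma$-graph is the graph of the scheme, up to renaming and isolated vertices.*

*Proof.* The only controllable events are $\tau$ and $\sigma$, and both are jointly controlled. Supervisor $i$ observes $\Delta_i\cup\{\diamond,\sigma\}$, where $\diamond$ is a new event. With further new events $\lambda_0,\lambda_\pm,\mu_\pm$, let $L(G)$ be the prefix closure of

$$\lambda_0[\mathrm{Err}]\,\tau\ \ \cup\ \bigcup_{\epsilon\in\{+,-\}}\Big(\lambda_\epsilon[X^\epsilon]\diamond\sigma\ \cup\ \mu_\epsilon[Y^\epsilon]\,\tau\diamond\sigma\Big).$$

The requirement forbids only the final $\tau$ on branch $\lambda_0$ and the final $\sigma$ on branches $\lambda_-$ and $\mu_-$. Obtain $R_0$ from $L(E)$ by also forbidding $\tau$ on the branches $\mu_\pm$ when the record is invalid. This language is decidable. Its $\sigma$-graph is as stated, with a vertex $x$ observed as $x\diamond$.

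Suppose $\tau$ is enabled on a branch $\mu_\pm$ after an invalid record. By (3), an uncontrollable string on branch $\lambda_0$ gives the same two observations, so the closed loop is illegal. Thus every revision is contained in $R_0$.

To achieve $R_0$, use conjunction for $\tau$, with each supervisor approving exactly the tagged versions of valid records. This is safe by (3). For $\sigma$, use the given realization. ∎

In this instance, a world ending in $\diamond$ is indistinguishable only from other such worlds. Only $\sigma$ can occur there, so the sign of the corresponding edge determines all propositions.

**Remark 3.8.** Take an undecidable set of reports, let $Y^+$ be the identity on records, and let the other relations be empty. Then $R_0$ is not regular. This is why we ask for programs rather than finite automata, even under conjunction.

In the schemes below, a vertex indexed by numbers is a tag followed by those numbers in unary. A vertex belonging to a record is a tagged version of that record. Each edge relation either copies a record or compares unary fields from left to right, so it is rational.

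### 3.4 Separating the Cases

**Lemma 3.9.** *If $5\le\ell(\mathcal F)<\infty$, some instance has a decidable greatest revision that is achieved neither by computable supervisors using rules from $\mathcal F$, nor by computable knowledge-based supervisors using any fusion rules.*

*Proof.* Take a ladder in $\mathcal F$ of length $m=\ell(\mathcal F)$, and let supervisor $i$ own its even positions. Let $H$ be the directed path $p_1\to\cdots\to p_m$, with $p_r$ on the side that owns position $r$. Add four leaves to $H$: for $j=2,4$, one with an arc into $p_j$ and one with an arc from $p_j$.

Let $A_2,A_4$ be disjoint computably enumerable sets that no decidable set separates. The reports are the pairs $(e,j)$ with $e\in A_j$.

The scheme has a vertex $x_e$ on side $i$ for each $e$. For each record claiming $(e,j)$ with $j\in\{2,4\}$, it has a copy of $H$ in which $p_j$ is $x_e$ and all other vertices belong to that record. The arcs at $x_e$ are fixed and the others are triggered. An invalid record thus contributes only leaves at $x_e$.

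To realize this graph, put $x_e$ at position 4 if $e\in A_4$, and at position 2 otherwise. In valid copies, put $p_r$ at position $r$. Put each remaining leaf at position 1 or 5, according to the direction of its arc. Lemma 3.7 now gives $R_0$.

Suppose supervisors of either kind achieve $R_0$. It is enough to find decisions $d_2\ne d_4$ such that supervisor $i$ issues $d_j$ for $\sigma$ at $x_e$ whenever $e\in A_j$. A computable supervisor would then separate $A_2$ from $A_4$.

*Case A: the rule for $\sigma$ is in $\mathcal F$.* Its ladder has length at most $m$. For $e\in A_j$, the vertex $x_e$ is the $j$th vertex of a directed path with $m$ vertices, so it occupies position $j$. Take $d_j$ to be the decision at that position.

*Case B: the supervisors are knowledge-based.* Regard $H$ as a Kripke structure. Its worlds are its arcs, two arcs are indistinguishable to a supervisor if they share their end on that supervisor's side, and propositions are determined by signs.

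For $e\in A_j$, map the component of $x_e$ onto $H$. Send valid copies to $H$ in the natural way, and send each other leaf to the added leaf of $p_j$ with the same direction. The map preserves sides and signs, and takes the arcs at each vertex onto the arcs at its image. By induction on formulae, a world ending in $\diamond$ whose arc lies in this component satisfies the same formulae as the image of that arc.

Hence, across all these components, the vertices mapped to $p_2$ receive one decision $d_2$, and those mapped to $p_4$ receive one decision $d_4$. In a valid copy, $p_2$ and $p_4$ have edges of opposite signs to $p_3$. So $d_2\ne d_4$. ∎

**Lemma 3.10.** *If $\mathcal F$ contains a ladder of length at least 7, some instance has a greatest revision that no computable supervisors achieve using priority rules.*

*Proof.* Let $\varphi_e$ be the $e$th partial computable function, and let $\langle\cdot,\cdot\rangle$ be a computable pairing. The reports are the triples $(e,a,b)$ with $a\ne b$ and $\varphi_e(e)=\langle a,b\rangle$. There is at most one for each $e$.

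Put vertices $x_{e,a}$ on the side that owns the even positions. For each record $w$ claiming a triple $(e,a,b)$, add

$$x_{e,a}\to y_w\to z_w\to y'_w\to x_{e,b},$$

with the outer arcs fixed and the inner arcs triggered.

For valid $w$, put these five vertices at positions $2,3,4,5,6$. Put every other $x_{e,a}$ at position 2. For invalid $w$, put $y_w$ at position 7 and $y'_w$ at position 1. Positions increase along all arcs, so Lemma 3.7 applies.

Suppose computable supervisors achieve $R_0$ using priority rules. For every report $(e,a,b)$, the directed path forces different decisions at $x_{e,a}$ and $x_{e,b}$.

There are finitely many decisions, so for each $e$ we can find $a\neq b$ such that $x_{e,a}$ and $x_{e,b}$ receive the same one. This defines a total computable function $e\mapsto\langle a,b\rangle$. If $e$ is an index of that function, then $(e,a,b)$ is a report, a contradiction. ∎

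For the last case we use a construction due to Bean [1], whose short proof we recall.

**Lemma 3.11.** *There is a forest on $\mathbb N$ with decidable adjacency that has no computable proper colouring with finitely many colours.*

*Proof.* Against $\varphi_e$, define a procedure $B_k$ that creates new vertices, waits for their colours, and returns $k$ vertices in distinct trees. Procedure $B_1$ creates one vertex. Procedure $B_{k+1}$ runs $B_k$ twice.

- If the second run returns a colour that the first did not, return a vertex of that colour together with the vertices from the first run.
- Otherwise, create a vertex adjacent to the $k$ vertices returned by the first run, and return it together with those from the second.

No cycle is created. If $\varphi_e$ is a total proper colouring, induction shows that $B_k$ returns $k$ distinct colours. Run these procedures in parallel for all $e$ and $k$, numbering vertices in order of creation. Adjacency is decidable, since each edge is created together with its later end. ∎

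**Lemma 3.12.** *If $\ell(\mathcal F)=\infty$, some instance has a greatest revision that no computable supervisors achieve using any fusion rules.*

*Proof.* By Lemma 2.6, some $F\in\mathcal F$ has decisions $a_0,a_1,b_0,b_1$ with $F(a_r,b_s)=+$ exactly when $r=s$.

*Case A: some rule in $\mathcal F$ contains conjunction.* Take the forest of Lemma 3.11, with a proper colouring $\chi:\mathbb N\to\{0,1\}$. The reports are the sequences consisting of a vertex $n$ followed by its smaller neighbours.

On side 1, take all records $w$, and let $n(w)$ be the first number claimed. On side 2, take all records $y$ with a tag before one of the subsequent numbers claimed, and let $j(y)$ be that number. Join $w$ and $y$ by a fixed positive edge if $n(w)=j(y)$. Join them by a triggered negative edge if $y$ is a tagged version of $w$.

Assigning $a_{\chi(n(w))}$ to $w$ and $b_{\chi(j(y))}$ to $y$ realizes this graph, so Lemma 3.7 applies.

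Let $w_n$ be the shortest valid record with $n(w_n)=n$. It is computable from $n$. If $j<n$ are adjacent in the forest, tagging $j$ in $w_n$ gives a vertex that witnesses $w_j\triangleright w_n$. Thus the decisions of supervisor 1 at the vertices $w_n$ colour the forest properly with finitely many colours. They cannot be computable.

*Case B: no rule in $\mathcal F$ contains conjunction.* In each rule, if three entries of a $2\times2$ submatrix are $-$, so is the fourth. By induction, two vertices on opposite sides that are joined by a path of disabled pairs are themselves a disabled pair.

Take a deterministic machine with initial configurations $I_e$ and a single halting configuration $D_{\rm halt}$, such that halting from $I_e$ is undecidable. Let $X^-$ consist of the pairs $(D,D')$ of configurations where $D'$ equals $D$ or is its successor. Let $X^+=\{(I_e,D_{\rm halt}):e\in\mathbb N\}$. Use only the branches $\lambda_\pm$ of the plant and requirement in Lemma 3.7.

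Every revision disables all pairs in $X^-$. It therefore disables $(I_e,D_{\rm halt})$ whenever the machine halts from $I_e$.

Conversely, give configurations that lead to $D_{\rm halt}$ the decisions $a_0$ on side 1 and $b_1$ on side 2. Give all others $a_1$ and $b_0$. This disables $X^-$ and enables $(I_e,D_{\rm halt})$ whenever the machine does not halt from $I_e$.

So a greatest revision exists and is undecidable. The closed loop of computable supervisors is always decidable. ∎

*Proof of Theorem 3.1.* For the "if" directions, take $R$ from Proposition 3.2 and a selection that achieves it. For events with one controller, apply Lemma 3.3. For jointly controlled events, apply Lemma 3.3 in part 1, Lemma 3.4 in part 2, and Lemma 3.5 with $k=\lceil\ell(\mathcal F)/2\rceil$ in part 3. The last construction does not use the selection, so it is effective in the instance.

For the "only if" directions, Lemma 3.12 covers $\ell(\mathcal F)=\infty$ in all three parts. Lemmas 3.9 and 3.10 cover the remaining values in parts 1 and 2, respectively. ∎

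**Remark 3.13.** In parts 1 and 2, the programs also depend on which of the finitely many selections achieves $R$. They can be computed from the instance when $\mathcal F$ has a single rule. For other architectures those two parts assert only that the programs exist.

### 3.5 Adding a Third Supervisor

Our definitions extend directly to three supervisors, but the positive results do not.

**Proposition 3.14.** *With three supervisors and the conjunctive rule, some instance has a greatest revision that no computable supervisors achieve under any fusion rule with finite decision sets.*

*Proof.* Use the reports and the words $x_{e,a}$ of Lemma 3.10. Let $X^+$ consist of the triples $(w,w,x_{e,a})$, where $w$ claims $(e,a,b)$. Let $X^-$ consist of the corresponding triples $(w,w,x_{e,b})$ together with $\mathrm{Err}\times\Delta^*$.

The plant generates the prefixes of $\lambda_\pm[X^\pm]\sigma$, and supervisor $i$ observes $\Delta_i$. The only controllable event is $\sigma$. It is controlled by all three supervisors and is illegal on branch $\lambda_-$.

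By (3), no revision enables a triple of $X^+$ with an invalid record. All other triples of $X^+$ can be enabled together. For this, supervisors 1 and 2 approve the valid records, and supervisor 3 approves $x_{e,a}$ when some $(e,a,b)$ is a report.

In this greatest revision, under any rule, supervisor 3 must issue different decisions at $x_{e,a}$ and $x_{e,b}$ for every report $(e,a,b)$. As in Lemma 3.10, it cannot be computable. ∎

## 4 Using the Classification to Revise Requirements under Conditional Decisions

We return to the setting of [13]. Remark 2.7, Lemma 3.9 and Theorem 3.1 give the following.

**Corollary 4.1.** *Consider two supervisors in the conditional architecture.*

1. *Some instance has a greatest revision, which is decidable, but which no computable supervisors achieve under the rule of [13]. No computable knowledge-based supervisors achieve it under any fusion rule.*
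2. *Every feasible instance has a best revision that computable supervisors achieve with the same five decisions, if each conflicting pair is resolved in favour of the event's default.*

The first statement does not contradict [13], which treats requirements given by finite automata. It shows what can happen to the coupling of knowledge with action once such a requirement has been revised optimally. What a supervisor knows about the other's knowledge is still well defined, but no program can always evaluate it.

The policy of Lemma 3.4 shows what can be done instead. A supervisor issues weak off when a finite search has found no reason to do otherwise. The other supervisor can reproduce that search and override the decision where necessary. On the instance in the first statement, any computable supervisors that achieve the revision with the completed rules must at some point issue a conflicting pair about a possible event. The cases that the rule of [13] leaves undefined are therefore needed.

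## 5 Conclusion

For two supervisors and total fusion rules with finite decision sets, the length of the longest ladder determines how best revisions can be executed. Up to length 4, the supervisors can compute what they need to know. Up to length 6, priority rules can compensate for what they cannot compute. At every finite length, the vouching rule can. Outside the priority rules, no finite rule can do so for every instance.

We have not determined the running time that is necessary, the least number of decisions needed in Theorem 3.1(3), or the classification of arbitrary partial fusion rules.
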